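\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\median}{\operatorname*{median}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathds{1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Fro}{\mathrm{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The cost of exact zeros in correlation matrix\\ estimation with compositional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimated microbial correlation matrix is usually asked to be positive
semidefinite, to be accurate, and to vanish wherever the true correlation is
zero. We determine how far these demands conflict. For $n$ samples, $p$
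variables and at most $d$ nonzero correlations per row, either structural
requirement alone permits a mean squared error per edge of order $\log(p)/n$.
When both are imposed, the minimax rate is
\[
\min\{1,\ \min(d^2,p)\log(p)/n\}.
\]
Our bounds match up to constants if $d\le\sqrt p$ or $n\ge p\log^6p$, and up to
a factor $\log^5p$ otherwise. They assume sub-Gaussian log abundances with
comparable variances, $n\ge\log p$, large $p$, and $d$ between an absolute
constant and $p/6$. In particular, if $d\le\sqrt p$ and $n\le d^2\log p$, no
estimator meeting both requirements improves on the identity matrix by more than
a constant factor in the worst case, and allowing $p^{0.99}$ false edges does
not help. The lower bound holds even when absolute abundances are observed. The
upper bound is attained from compositions by a convex program. It rests on a
deterministic inequality: any set of off-diagonal entries of a correlation
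matrix can be set to zero, within the set of correlation matrices, by a change
whose Frobenius norm is at most $\sqrt p$ times that of the deleted entries.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequencing studies of microbial communities report the share of each taxon in a
sample, while scientific questions usually concern absolute abundances. In the
framework of \citet{aitchison1982}, one observes
\[
X_j=\frac{W_j}{\sum_{k=1}^pW_k},\qquad j\in[p]=\{1,\dots,p\},
\]
for an unobserved basis $W\in(0,\infty)^p$. Write $\Omega^*$ for the covariance
matrix of $\log W$, $\omega^*$ for its diagonal, and $R^*$ for the corresponding
correlation matrix. The compositions identify the variation matrix
\[
\Theta^*_{jk}=\mathrm{Var}\{\log(X_j/X_k)\}=\omega_j^*+\omega_k^*-2\Omega^*_{jk},
\]
and sparsity is used to pass from $\Theta^*$ to $R^*$. We work with the class
$\mathcal R(p,d)$ of positive definite $p\times p$ correlation matrices having
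at most $d$ nonzero entries in each row, the diagonal included.

An estimate $\widehat R$ serves two purposes. It is used as a correlation
matrix, so it should be \emph{valid}: positive semidefinite with unit diagonal.
It is also drawn as a network whose edges are its nonzero entries, so it should
avoid false edges. We measure false edges and accuracy by
\[
\FP(\widehat R)=\bigl|\{j<k:\widehat R_{jk}\ne0,\ R^*_{jk}=0\}\bigr|,
\qquad
\Loss(\widehat R)=\frac{\|\widehat R-R^*\|_\Fro^2}{pd}.
\]
The loss $\Loss$ is a mean squared error per edge. The identity matrix, which
ignores the data, has $\Loss\le1$.

The literature treats the two purposes separately. Thresholding estimators have
$\FP=0$ with probability tending to one, with no condition on signal strength
\citep{rothman2009,cao2019}, but they can be indefinite. Penalized estimators
with an eigenvalue constraint or barrier are positive definite
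\citep{rothman2012,xue2012,liu2014}. For compositions, \citet{molstad2024}
proposed
\begin{equation}
\label{eq:mes}
\argmin_{\Omega=\Omega^\top,\ \Omega\succcurlyeq\epsilon I_p}
\left\{\|\widehat\Theta-\omega\one^\top-\one\omega^\top+2\Omega\|_\Fro^2
+\lambda\|\Omega^-\|_1\right\},
\end{equation}
where $\widehat\Theta$ is the sample variation matrix, and $\omega$ and
$\Omega^-$ are the diagonal and off-diagonal parts of $\Omega$. They assess
this estimator by its Frobenius error on the correlation scale and by its
recovery of zeros, and they point out that combining sparsity with positive
definiteness is computationally difficult. This raises the question of whether
the combination is also statistically difficult, whatever the algorithm.

In this article, we show that it is, and we find the size of the effect. Either
validity or $\FP=0$ alone is compatible with a loss of order $\log(p)/n$. Under
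the assumptions of Section~\ref{sec:theory}, an estimator with both properties
attains the rate
\begin{equation}
\label{eq:psi}
\psi=\min\left\{1,\ \frac{\min(d^2,p)\log p}{n}\right\}
\end{equation}
from compositional data with $d<p/6$. Conversely, for $d\ge432$ and large $p$,
no estimator with both properties can improve on the order of
\begin{equation}
\label{eq:psistar}
\psi_*=\begin{cases}\psi,&d\le\sqrt p,\\ \min(\psi,\log^{-5}p),&d>\sqrt p,\end{cases}
\end{equation}
even from Gaussian log abundances observed directly. We have $\psi_*=\psi$ if
$d\le\sqrt p$ or $n\ge p\log^6p$, and $\psi_*\ge\psi/\log^5p$ in all cases. For
$d\le\sqrt p$, the sample size needed for consistency thus rises from
$n\gg\log p$ to $n\gg d^2\log p$. The root mean squared error per edge becomes
as large as the usual spectral norm rate $d\sqrt{\log(p)/n}$ for the whole
matrix \citep{cai2012}.

\section{Methodology}
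\label{sec:method}

\subsection{Basis correlation matrix estimation with prescribed zeros}
\label{sec:estimator}

For a matrix $A$ and a set of positions $E$, let $A_E$ agree with $A$ on $E$
and vanish elsewhere. We write $\|A\|$ for the spectral norm, $\|A\|_{\max}$ for
the largest absolute entry, $\langle A,B\rangle=\tr(A^\top B)$, $A\circ B$ for
the entrywise product, and $J=\one\one^\top$. For a symmetric set $E$ of
off-diagonal positions, define
\[
\mathcal C(E)=\{K: K=K^\top,\ K\succcurlyeq0,\ K=I+K_E\}.
\]
This is the set of valid correlation matrices whose edges lie in $E$.

Let $\widehat\Theta_{jk}$ be the sample variance, with divisor $n$, of
$\log(X_j/X_k)$. We first form pilot estimates
\[
\widetilde\omega_j=\median_{(k,l)\in[p]^2}
\frac{\widehat\Theta_{jk}+\widehat\Theta_{jl}-\widehat\Theta_{kl}}2,
\qquad
\widetilde R_{jk}=
\frac{\widetilde\omega_j+\widetilde\omega_k-\widehat\Theta_{jk}}
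{2\sqrt{\widetilde\omega_j\widetilde\omega_k}}.
\]
The entries of $\widetilde R$ are truncated to $[-1,1]$, and we put
$\widetilde R=I$ if some $\widetilde\omega_j\le0$. Each term in the median is
the three-instrument variance estimator of \citet{grubbs1948}, which targets
$\omega_j^*$ when taxa $j$, $k$ and $l$ are uncorrelated. Given a threshold
$\lambda>0$, our estimator is
\begin{equation}
\label{eq:estimator}
\widehat R=\argmin_{K\in\mathcal C(\widehat E)}\|K-\widetilde R\|_\Fro^2,
\qquad
\widehat E=\{(j,k):j\ne k,\ |\widetilde R_{jk}|>\lambda\}.
\end{equation}
The edges are selected before validity is enforced, so the constraint cannot
create new ones.

\subsection{Positive definiteness}
\label{sec:pd}

The accuracy of \eqref{eq:estimator} depends on how far a correlation matrix
must move when some of its entries are forced to zero.

\begin{thm}
\label{thm:repair}
Let $R$ be any valid $p\times p$ correlation matrix, and partition the
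off-diagonal positions into symmetric sets $E$ and $F$. Then
\begin{equation}
\label{eq:repair}
\min_{K\in\mathcal C(E)}\|K-R\|_\Fro\le\sqrt p\,\|R_F\|_\Fro .
\end{equation}
For even $p$, the factor $\sqrt p$ cannot be replaced by any number below
$\sqrt p/2$.
\end{thm}

No condition on the eigenvalues of $R$ or on the pattern $F$ is needed. For
comparison, linear shrinkage uses $K=I+R_E/(1+\|R_F\|)$. This matrix is valid
because it is a positive multiple of $R-R_F+\|R_F\|I$, and it gives
\begin{equation}
\label{eq:shrink}
\min_{K\in\mathcal C(E)}\|K-R\|_\Fro\le\|R_F\|_\Fro+\|R_F\|\,\|R_E\|_\Fro .
\end{equation}
In general, \eqref{eq:shrink} yields a factor of order $p$ in place of $\sqrt p$.
The terms $d^2$ and $p$ in \eqref{eq:psi} come from \eqref{eq:shrink} and
\eqref{eq:repair}, respectively.

To see why deleting small correlations can disturb large ones, suppose that the
standardized log abundances fall into $M$ groups of size $T$, and that the $M$
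group sums are nearly equal. Suppose that strong correlations occur only between
groups, while each taxon has about $d$ correlations of small size $\theta$
within its own group. A group sum then has variance about $T(1+d\theta)$, and two
group sums have nearly the same covariance. Deleting the small correlations
lowers each variance to $T$. Validity now forces the covariances below $T$, so
the strong correlations must shrink on average by a fraction of order $d\theta$.
This is the argument behind the bound of \citet{hoffman1970} on the chromatic
number of a graph. Our lower bound realizes it with a sparse matrix whose small
entries cannot be located from the data.

\subsection{Existing estimators}
\label{sec:existing}

\citet{guillot2012} showed that thresholding preserves positive definiteness only
under restrictive conditions. \citet{xue2012} proved that their positive
definite estimator has squared Frobenius error of order $pd\log(p)/n$, without
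requiring the smallest eigenvalue to be bounded away from zero. That result does
not control false edges.

The closest statistical work is that of \citet{choi2019}, who keep the support of
a thresholded estimator and restore positive definiteness by linear shrinkage.
They show that the spectral norm error at most doubles, and that the Frobenius
rate is preserved under an additional assumption on the errors in the estimated
eigenvalues. Our results show that on the correlation scale, without further
assumptions, no method preserves the Frobenius rate.

The closest deterministic work is that of \citet{damase2026}. They study
thresholding by a positive definite function applied to each entry, and show that
soft thresholding of this kind must strongly damp the off-diagonal entries. Our
lower bound applies to arbitrary estimators and quantifies the loss in terms of
$n$, $p$ and $d$. Theorem~\ref{thm:repair} limits the loss once the repair may
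use the whole matrix.

\section{Computation}
\label{sec:computation}

The pilot estimate requires $O(p^3)$ operations once $\widehat\Theta$ is
available. Problem \eqref{eq:estimator} is a nearest correlation matrix problem
with fixed entries. It is a projection onto the intersection of the positive
semidefinite cone with an affine space, and existing alternating projection
methods apply \citep{higham2002,higham2016}. It is always strictly feasible,
since $I\in\mathcal C(\widehat E)$. If a nonsingular estimate is wanted,
$(1-\epsilon)\widehat R+\epsilon I$ has the same zeros for $0<\epsilon<1$, and
it obeys the error bound below when $\epsilon\le\sqrt{\log(p)/n}$.

\section{Statistical properties}
\label{sec:theory}

\subsection{Error bound for the proposed estimator}

The upper bound uses three assumptions, in which $L\ge1$ is a fixed constant.
\begin{itemize}
\item[] \textbf{A1.} (Tails and variances). The compositions come from $n$
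independent copies of $W$. For each $j$, we have $\omega_j^*\ge1/L$ and
$\mathbb E\exp\{(\log W_j-\mathbb E\log W_j)^2/L\}\le2$.
\item[] \textbf{A2.} (Sparse rows). $R^*\in\mathcal R(p,d)$ with $d<p/6$.
\item[] \textbf{A3.} (Sample size). $n\ge\log p$.
\end{itemize}
All proofs are in the Appendix.

\begin{thm}
\label{thm:upper}
Assume \textbf{A1}--\textbf{A3}, and let $\lambda=c_1\sqrt{\log(p)/n}$ with $c_1$
large enough in terms of $L$. There is a constant $b_1$, depending only on $c_1$,
such that the following hold with probability at least $1-1/p$.
\begin{itemize}
\item[(a)] The valid estimator \eqref{eq:estimator} has $\FP=0$ and
$\Loss\le b_1\psi$.
\item[(b)] The thresholded matrix $I+\widetilde R_{\widehat E}$ has $\FP=0$ and
$\Loss\le b_1\log(p)/n$.
\item[(c)] The valid correlation matrix nearest to $I+\widetilde R_{\widehat E}$
has $\Loss\le b_1\log(p)/n$.
\end{itemize}
\end{thm}

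None of these estimators uses $d$. The restriction $d<p/6$ serves only to recover
the variances from compositions. If $W$ is observed, one can take $\widetilde R$
to be the sample correlation matrix of $\log W$, and the theorem holds for all
$d\le p$.

\subsection{Lower bound for all valid estimators}

Our main result shows that the gap between part (a) and parts (b) and (c) is
unavoidable. The estimator is given the log abundances themselves, so the result
also covers every estimator based on compositions.

\begin{thm}
\label{thm:lower}
For each $\gamma\in(0,1/2]$, there are constants $b_2>0$ and $p_0$ with the
following property. Let $p\ge p_0$, $432\le d\le p$ and $n\ge1$. Let $\widehat R$
be any estimator, possibly randomized, that is computed from $n$ independent
$\mathrm N_p(0,R^*)$ vectors and is always a valid correlation matrix. Then there
is an $R^*\in\mathcal R(p,d)$, with smallest eigenvalue at least
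$b_2\sqrt{\psi_*}$, for which
\[
\mathbb P\left\{\FP(\widehat R)\le p^{1-\gamma}\sqrt\psi
\ \text{ and }\ \Loss(\widehat R)\le b_2\psi_*\right\}\le3p^{-\gamma/4}.
\]
\end{thm}

These Gaussian distributions satisfy \textbf{A1} for every $L\ge3$. The two
theorems therefore identify the minimax rate, in probability, of valid estimators
without false edges. In their common range, it is $\psi$ when $d\le\sqrt p$ or
$n\ge p\log^6p$, and it lies between $\psi/\log^5p$ and $\psi$ otherwise.

When $d\le\sqrt p$ and $\log p\ll n\le d^2\log p$, every individual correlation
can be estimated consistently. Nevertheless, a valid estimator with at most
$p^{1-\gamma}$ false edges has worst-case loss of the same order as the identity
matrix. In this regime, the smallest eigenvalue of the unfavorable $R^*$ is
bounded away from zero. Sharing information across populations does not remove
the obstruction. Taking all populations to be identical shows that
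Theorem~\ref{thm:lower} applies to each estimated matrix, with $n$ equal to the
total sample size.

The theorem also turns accuracy guarantees into statements about false edges.

\begin{cor}
\label{cor:mes}
Fix $\gamma\in(0,1/2]$, and let $n=p\to\infty$ and $d=\lfloor\sqrt p\rfloor$.
Consider \eqref{eq:mes} with fixed $\epsilon\in(0,b_2)$ and
$\lambda=\sqrt{c\log(p)/n}$, where $c$ is any sufficiently large constant. There
is a sequence of Gaussian log abundance models, with
$\Omega^*\in\mathcal R(p,d)$ and $\Omega^*\succcurlyeq b_2I$, along which this
estimator has more than $p^{1-\gamma}$ false edges with probability tending to
one.
\end{cor}

\section{Discussion}

A single matrix cannot in general serve as both an accurate valid correlation
matrix and a network free of false edges. When both are needed,
Theorem~\ref{thm:upper} supports reporting two objects: the network
$\widehat E$ and the matrix in part (c). When one matrix is required,
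\eqref{eq:estimator} is optimal in the sense described above.

The results have three limitations. First, the factor $\log^5p$ remains
unresolved when $d>\sqrt p$ and $n<p\log^6p$. Second, the full factor
$\min(d^2,p)$ relies on the correlation scale and on the presence of strongly
correlated groups of taxa. For example, \eqref{eq:shrink} and
$\|R^*\|_\Fro^2\le p\|R^*\|$ show that the factor is at most of order
$d\|R^*\|$. Third, the lower bound tolerates fewer than one false edge per taxon
on average. It does not determine the rate on the correlation scale when a fixed
proportion of the reported edges may be false.

\appendix

\section{Proof of Theorem \ref{thm:repair}}

The main step is to bound a Lagrange multiplier by its entries on $E$. The
inequality \eqref{eq:schur} used for this is a variant of the lower bounds for
Schur products of \citet{vybiral2020} and \citet{khare2021}.

\begin{lemma}
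\label{lem:multiplier}
If $K\in\mathcal C(E)$, $P\succcurlyeq0$ and $KP=0$, then
$\|P\|_\Fro^2\le p\|P_E\|_\Fro^2$.
\end{lemma}

\begin{proof}
Let $r_j=(K^2)_{jj}\ge1$ and $t_j=\sum_{k:(j,k)\in E}P_{jk}^2$. For
$z\in\mathbb R^p$ and $D=\diag(z)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:schur}
(z^\top r)^2=\langle K^{1/2}DK,K^{1/2}\rangle^2
\le\tr(K)\,\tr(DKDK^2)=p\,z^\top(K\circ K^2)z .
\end{equation}
Hence the matrix $Q$ with entries $Q_{jk}=K_{jk}(K^2)_{jk}/(r_jr_k)$ satisfies
$Q\succcurlyeq J/p$. Its diagonal entries are $1/r_j$, and its off-diagonal
entries vanish outside $E$. Since $|K_{jk}|\le1$ and
$|(K^2)_{jk}|\le\sqrt{r_jr_k}$, we also have
$|Q_{jk}|\le(r_j^{-1}+r_k^{-1})/2$.

Next, $(KP)_{jj}=0$ says that $P_{jj}=-\sum_{k:(j,k)\in E}K_{jk}P_{jk}$, so
$P_{jj}^2\le(r_j-1)t_j$. The Schur product theorem gives
$P\circ P\succcurlyeq0$. Therefore
\[
\frac{\|P\|_\Fro^2}{p}=\frac{\langle J,P\circ P\rangle}{p}
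\le\langle Q,P\circ P\rangle
\le\sum_j\frac{(r_j-1)t_j}{r_j}+\sum_j\frac{t_j}{r_j}
=\|P_E\|_\Fro^2 .\qedhere
\]
\end{proof}

Let $K$ be the projection of $R$ onto $\mathcal C(E)$. The identity is strictly
feasible, so the Karush--Kuhn--Tucker conditions provide $P\succcurlyeq0$ with
$KP=0$ and $P_E=(K-R)_E$. Since $K-R=P_E-R_F$,
\[
\|P_E\|_\Fro^2-\langle P_F,R_F\rangle=\langle P,K-R\rangle=-\langle P,R\rangle\le0 .
\]
Lemma~\ref{lem:multiplier} gives $\|P_F\|_\Fro^2\le(p-1)\|P_E\|_\Fro^2$. It
follows that $\|P_E\|_\Fro\le\sqrt{p-1}\,\|R_F\|_\Fro$, and so
$\|K-R\|_\Fro^2=\|P_E\|_\Fro^2+\|R_F\|_\Fro^2\le p\|R_F\|_\Fro^2$.

For the last assertion, take $R=J$ and let $F$ be a perfect matching, so that
$\|R_F\|_\Fro^2=p$. Any $K\in\mathcal C(E)$ is the Gram matrix of $p/2$ pairs of
orthogonal unit vectors. The triangle inequality gives
$\one^\top K\one\le(\sqrt2\,p/2)^2=p^2/2$. Thus
$\|K-J\|_\Fro\ge\one^\top(J-K)\one/p\ge p/2$. \qed

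\section{Proof of Theorem \ref{thm:upper}}

Let $\bar\Omega$ be the sample covariance matrix of the unobserved log
abundances, with divisor $n$, and let $\nu=\|\bar\Omega-\Omega^*\|_{\max}$.
Products of sub-Gaussian variables are sub-exponential. Under \textbf{A1} and
\textbf{A3}, Bernstein's inequality \citep[Theorem 2.8.1]{vershynin2018} and a
union bound therefore give $\nu\le C_L\sqrt{\log(p)/n}$ with probability at least
$1-1/p$, where $C_L$ depends only on $L$.

Since $\widehat\Theta_{jk}=\bar\Omega_{jj}+\bar\Omega_{kk}-2\bar\Omega_{jk}$, the
$(k,l)$th term in the median defining $\widetilde\omega_j$ equals
\[
\bar\Omega_{jj}-\bar\Omega_{jk}-\bar\Omega_{jl}+\bar\Omega_{kl}.
\]
For all but at most $3dp<p^2/2$ pairs $(k,l)$, we have
$\Omega^*_{jk}=\Omega^*_{jl}=\Omega^*_{kl}=0$. Hence
$|\widetilde\omega_j-\bar\Omega_{jj}|\le3\nu$, and
$(\widetilde\omega_j+\widetilde\omega_k-\widehat\Theta_{jk})/2$ is within $4\nu$
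of $\Omega^*_{jk}$ for all $j,k$. If $4L\nu\le1/2$, then before truncation
$\widetilde R_{jk}=(R^*_{jk}+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le4L\nu$. This gives
$\|\widetilde R-R^*\|_{\max}\le16L\nu$. The same bound is trivial if $4L\nu>1/2$.
Taking $c_1\ge16LC_L$, we may work on the event
$\|\widetilde R-R^*\|_{\max}\le\lambda$.

On this event, $\widehat E$ contains no false edges. If $F$ is its complement
among the off-diagonal positions, then $\|R_F^*\|_{\max}\le2\lambda$, so
\[
\|R_F^*\|_\Fro\le2\lambda\sqrt{pd},\qquad \|R_F^*\|\le2\lambda d .
\]
The thresholded matrix differs from $R^*$ in at most $pd$ entries, each by at
most $2\lambda$. This proves (b). Part (c) follows because projection onto a
closed convex set containing $R^*$ cannot increase the distance to $R^*$.

The projection of a matrix onto $\mathcal C(\widehat E)$ depends only on its
entries in $\widehat E$, and it is nonexpansive. So $\widehat R$ is within
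$\lambda\sqrt{pd}$ of the projection of $R^*$. We bound the distance from $R^*$
to $\mathcal C(\widehat E)$ in three ways, using $K=I$, \eqref{eq:shrink} and
\eqref{eq:repair}, and obtain
\[
\sqrt{\Loss(\widehat R)}\le\lambda+\min\{1,\ 2\lambda(1+d),\ 2\lambda\sqrt p\}.
\]
Since $\log(p)/n\le\psi$ by \textbf{A3}, this proves (a). \qed

\section{Proof of Theorem \ref{thm:lower}}

We first construct a correlation matrix $\Sigma=A+B$ whose weak part $B$ cannot
be deleted without a large change to $A$. We then duplicate the variables to hide
the locations of the weak entries.

\subsection{A matrix whose weak entries cannot be deleted}

\begin{lemma}
\label{lem:construction}
There are absolute constants $a_0,c_2>0$ such that the following holds for all
large $p$, all $432\le d\le p$, $n\ge1$ and $a\in(0,a_0]$. There are an integer
$N\in[p/8,p/2]$, numbers $\theta>0$, $\delta\in(0,1]$ and $T\ge p/d$ with
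\begin{equation}
\label{eq:delta}
\delta^2\ge c_2a^2\psi_*\,Td/p,
\end{equation}
and symmetric $N\times N$ matrices $A$, $B$ and $P$ with the following properties.
Let $E$ be the off-diagonal support of $A$.
\begin{itemize}
\item[(i)] $A$ has unit diagonal, and $A$ and $B$ have disjoint supports. The
matrix $\Sigma=A+B$ has at most $d/2$ nonzero entries per row, and
$\Sigma\succcurlyeq(\delta/4)I$.
\item[(ii)] $B$ has at least $N$ nonzero entries above the diagonal, all of
modulus $\theta\le a\min\{1,\sqrt{\log(p)/n}\}$. If these entries are multiplied
by independent uniform signs and symmetry is retained, the resulting matrix has
spectral norm at most $1/4$ with probability at least $1/2$.
\item[(iii)] $P\succcurlyeq0$, $\|P\|_{\max}\le1$ and
$\langle A,P\rangle\le-p\delta/64$. For every set $D$ of at most $4p^{1/4}$
positions in the support of $B$, we have $\|P_{E\cup D}\|_\Fro^2\le55T$.
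\end{itemize}
\end{lemma}

For $d$ up to order $\sqrt p$, the construction is the one outlined in
Section~\ref{sec:pd}. For larger $d$, we twist it by a product of sparse
orthogonal matrices. Encoding such a product in the kernel of a sparse quadratic
form is borrowed from the circuit-to-Hamiltonian construction
\citep{kitaev2002}.

\begin{proof}
\emph{Step 1: orthogonal matrices.}
Let $M=2^h\ge2$, and index $\mathbb R^{2M}$ by $(s,x)\in\{0,1\}\times\{0,1\}^h$.
Put
\[
\Pi=I_2\otimes J_M/M,\qquad
H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
G_i=C_i(H\otimes I_M),\quad i\in[h],
\]
where the permutation matrix $C_i$ adds $s$ to $x_i$ modulo two. Since
$C_i\Pi=\Pi C_i=\Pi$, each orthogonal matrix $G_i$ commutes with the rank two
projection $\Pi$, and $M\Pi G_i=H\otimes J_M$. This last matrix agrees with $G_i$
wherever $G_i$ is nonzero. Thus
\begin{equation}
\label{eq:cancel}
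(M\Pi-I)U\ \text{ vanishes on the support of }U,
\qquad U\in\{I,G_i,G_i^\top\}.
\end{equation}
For $0\le b\le h$, let $V_b=G_b\cdots G_1$, with $V_0=I$. When $V_b$ acts on a
coordinate vector, the $2^b$ possible sequences of values of $s$ lead to distinct
values of $x$. So every column of $V_b$ has exactly $2^b$ nonzero entries, each
of modulus $2^{-b/2}$. By orthogonality, so does every row.

\emph{Step 2: the general construction.}
In Steps 3 and 4 we choose integers $M,T,b$, symmetric $T\times T$ matrices
$\Gamma$ and $Y$, and matrices $O_u\in\{V_0,\dots,V_b\}$ for $u\in[T]$. Write
$U_{uv}=O_uO_v^\top$, $y=Y\one$ and $\delta=\one^\top y/T$. The choices will
satisfy four conditions.
\begin{itemize}
\item[(C1)] $M\le d/216$, $p/16\le MT\le p/4$ and $T2^b\ge3\sqrt p/4$.
\item[(C2)] $\Gamma\succcurlyeq0$ is stochastic, has positive diagonal, and has
at most $27$ nonzero entries per row. If $\Gamma_{uv}\ne0$, then $U_{uv}$ is $I$,
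some $G_i$, or some $G_i^\top$.
\item[(C3)] $Y$ has zero diagonal and at most $2^{-b}d/4$ nonzero entries per
row. These equal $2\theta2^{b/2}$, and they occur only where
$U_{uv}\in\{V_b,V_b^\top\}$.
\item[(C4)] $I-\Gamma\succcurlyeq g(I-J_T/T)$ for some $g$ with
$2\max_uy_u\le g\le1$.
\end{itemize}
Let $N=2MT$, let $O$ be block diagonal with blocks $O_u$, and define
\begin{align*}
S&=(1-\delta/2)I+\Gamma+\diag(y),&
A&=I+\tfrac12O\{S\otimes(M\Pi-I)\}O^\top,\\
B&=\tfrac12O(Y\otimes I)O^\top,&
P&=O\{J_T\otimes(I-\Pi)\}O^\top .
\end{align*}
Condition (C1) gives $p/8\le N\le p/2$ and $T\ge p/d$, and (C4) gives
$\delta\le1$.

The $(u,v)$ blocks of $A-I$ and $B$ are $\frac12S_{uv}(M\Pi-I)U_{uv}$ and
$\frac12Y_{uv}U_{uv}$. By \eqref{eq:cancel} and (C2), the first vanishes on the
support of $U_{uv}$. Hence $A$ has unit diagonal, and its support is disjoint
from that of $B$. A row of $A$ has at most $54M\le d/4$ nonzero entries. By (C3),
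a row of $B$ has at most $d/4$, each of modulus $\theta$. Moreover,
\[
2O^\top\Sigma O=
\left[(I-\Gamma)-\{\diag(y)-Y\}+\tfrac\delta2I\right]\otimes I+S\otimes M\Pi .
\]
The Laplacian $\diag(y)-Y$ annihilates $\one$ and has norm at most $2\max_uy_u$,
so it is dominated by $I-\Gamma$ by (C4). Since $S\succcurlyeq0$, we obtain
$\Sigma\succcurlyeq(\delta/4)I$. This proves (i).

The matrix $P$ is positive semidefinite with diagonal entries $1-1/M$, so
$\|P\|_{\max}\le1$. Using $\one^\top S\one=2T+T\delta/2$,
\[
\langle A,P\rangle=(2M-2)\left(T-\tfrac12\one^\top S\one\right)
=-\frac{(M-1)T\delta}2\le-\frac{p\delta}{64}.
\]
The $(u,v)$ block of $P$ is $U_{uv}-\Pi U_{uv}$. The set $E$ meets at most $27T$
blocks, and within each it avoids the support of $U_{uv}$. As
$\|\Pi U_{uv}\|_\Fro^2=2$, we get $\|P_E\|_\Fro^2\le54T$. The entries of
$\Pi U_{uv}=\Pi U_{uv}\Pi$ have modulus at most $1/M\le2^{-b/2}$. On the support
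of $B$, the entries of $P$ therefore have modulus at most $2\cdot2^{-b/2}$. By
(C1), $\|P_D\|_\Fro^2\le16p^{1/4}2^{-b}\le T$ for large $p$. This proves (iii).

It remains to make the choices and to check (ii) and \eqref{eq:delta}. For every
perfect square $m$, there is an $8$-regular multigraph on $m$ vertices whose
adjacency eigenvalues on $\one^\perp$ are at most $5\sqrt2$. This is the
Margulis--Gabber--Galil graph \citep[Theorem 8.2]{hoory2006}. Let $\Gamma_m$ be
$I/2$ plus its adjacency matrix divided by $16$. Then $\Gamma_m$ is stochastic
and positive semidefinite, has at most nine nonzero entries per row, and
satisfies $I-\Gamma_m\succcurlyeq(I-J_m/m)/20$. We also use that the largest
perfect square not exceeding $z\ge1$ is at least $z/4$.

\emph{Step 3: the case $d\le12\sqrt p$.}
Let $M$ be the largest power of two not exceeding $d/216$, and let $T$ be the
largest perfect square not exceeding $p/(4M)$. Then $M\ge2$ and
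$T\ge p/(16M)\ge\sqrt p>M$. Take
\[
b=0,\qquad O_u=I,\qquad \Gamma=\Gamma_T,\qquad g=1/20,\qquad
\theta=a\sqrt{\psi_*}/d .
\]
Let $Y$ be $2\theta$ times the adjacency matrix of a simple $M$-regular circulant
graph on $[T]$. Every $y_u$ equals $\delta=2\theta M\le a$, so (C1)--(C4) hold
for small $a_0$. The bound on $\theta$ in (ii) follows from \eqref{eq:psi}. There
are $NM/2\ge N$ nonzero entries of $B$ above the diagonal, and every signing of
$B$ has norm at most $M\theta\le1/4$. Finally, $M>d/432$ gives
$\delta\ge a\sqrt{\psi_*}/216$ and $Td/p\le108$, which imply \eqref{eq:delta}.

\emph{Step 4: the case $d>12\sqrt p$.}
Let $\ell=\lceil\log_2p\rceil$, and let $M=2^h$ be the largest power of two not
exceeding $\min\{d/216,p/(12\ell)\}$. Let $m$ be the largest perfect square not
exceeding $p/(12\ell M)$, and put $T=3\ell m$. Then $p/16\le MT\le p/4$. For
large $p$,
\[
T\le\max(108p/d,\,6\ell)\le3d/4,\qquad Td\le6\ell p .
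\]
Let $b$ be the largest integer in $[0,h]$ with $T2^b\le3d/4$. Then
$T2^b\ge\min(3d/8,MT)\ge d/16$, and (C1) holds.

Index $[T]$ by $u=(w,i)\in[m]\times[3\ell]$. Set $O_u=I$ for $i\le\ell$,
$O_u=V_{i-\ell}$ for $\ell<i\le\ell+b$, and $O_u=V_b$ for $i>\ell+b$. Let
$\Delta$ be the Laplacian of the path on $3\ell$ vertices, and take
$\Gamma=\Gamma_m\otimes(I-\Delta/4)$. The eigenvalues of $I-\Delta/4$ are
$\cos^2\{\pi k/(6\ell)\}$ for $0\le k<3\ell$. Hence (C2) holds, and the matrix
inequality in (C4) holds with $g=(3\ell)^{-2}$.

Take $\theta=a\sqrt{\psi_*/p}$, which satisfies the bound in (ii). Let
$Y_{uv}=2\theta2^{b/2}$ when one of $u,v$ has $i\le\ell$ and the other has
$i>2\ell$, and let $Y_{uv}=0$ otherwise. Since $b\le\ell$ and $T2^b/3\le d/4$,
condition (C3) holds. We have $\max_uy_u=\frac23\theta2^{b/2}T$ and
$\delta=\frac23\max_uy_u$. Therefore
\[
\max_uy_u^2\le\tfrac13\theta^2Td\le\frac{2a^2\ell}{\log^5p},
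\qquad
\delta^2=\tfrac{16}{81}\theta^2T(T2^b)\ge\frac{a^2\psi_*Td}{81p}.
\]
The first bound completes (C4) for small $a_0$, and the second is
\eqref{eq:delta}. Two thirds of the rows of $B$ have $T2^b/3\ge3$ nonzero
entries, which gives the count in (ii).

For the random signing, we use the following inequality
\citep[Theorem 1.2]{tropp2012}. For symmetric $N\times N$ matrices $B_e$ and
independent uniform signs $\xi_e$,
\[
\mathbb P\Bigl(\bigl\|\textstyle\sum_e\xi_eB_e\bigr\|\ge z\Bigr)
\le2N\exp\{-z^2/(2\sigma^2)\},\qquad \sigma^2=\bigl\|\sum_eB_e^2\bigr\| .
\]
Let each $B_e$ contain one symmetric pair of entries of $B$. Then
$\sigma^2\le d\theta^2\le\log^{-5}p$, and the bound at $z=1/4$ is below $1/2$ for
large $p$.
\end{proof}

\subsection{Hiding the weak entries}

Call $e=\{j,k\}$ a \emph{weak pair} if $B_{jk}\ne0$. For a vector $\xi$ of signs
indexed by the weak pairs, let $Z_\xi$ have entries $\xi_eB_{jk}$ on these pairs
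and zeros elsewhere. Let $\Xi=\{\xi:\|Z_\xi\|\le1/4\}$ and
$\Xi'=\{\xi:\|Z_\xi\|\le1/2\}$. By Lemma~\ref{lem:construction}(ii),
$|\Xi'|\le2|\Xi|$. For $\xi\in\Xi'$, define
\[
R_\xi=\left\{\Sigma\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}
+(I+Z_\xi)\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\right\}
\oplus I_{p-2N}.
\]
This matrix is orthogonally similar to $\Sigma\oplus(I+Z_\xi)\oplus I$, by a
change of basis that does not depend on $\xi$. It belongs to $\mathcal R(p,d)$,
and its smallest eigenvalue is at least $\delta/4$.

Each $j\in[N]$ now has two copies, and these are uncorrelated. The $2\times2$
block of a weak pair $e=\{j,k\}$ is
\[
B_{jk}\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{ if }\xi_e=1,
\qquad
B_{jk}\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ if }\xi_e=-1 .
\]
The weak edges thus form a $2$-lift in the sense of \citet{bilu2006}. We say that
$\widehat R$ \emph{reports} $e$ if it has a nonzero entry in this block.

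\begin{lemma}
\label{lem:hiding}
Let $\xi$ be uniform on $\Xi$, let $R^*=R_\xi$, and let $a$ be small enough in
terms of $\gamma$. For every estimator and all integers $t>f\ge0$,
\[
\mathbb P(\FP\le f\text{ and at least $t$ weak pairs are reported})
\le\frac1p+\frac{2p^{\gamma/4}(f+1)}{t-f}.
\]
\end{lemma}

\begin{proof}
By conditioning on any auxiliary randomness, we may assume that the estimator is
deterministic. Let $q_\xi$ be the density of the sample, and let $\xi^e$ be $\xi$
with the sign at $e$ reversed. The matrix $Z_\xi-Z_{\xi^e}$ has rank two and norm
$2\theta$. For small $a$, it follows that $\xi^e\in\Xi'$ whenever $\xi\in\Xi$.
The eigenvalues of $(I+Z_{\xi^e})^{-1}(I+Z_\xi)$ then equal one, except for two
eigenvalues $1+\mu_1$ and $1+\mu_2$ with $|\mu_i|\le4\theta$. With $r=16/\gamma$,
Gaussian integration gives
\[
\mathbb E_\xi\left(\frac{q_\xi}{q_{\xi^e}}\right)^r
=\prod_{i=1}^2\left\{(1+\mu_i)^r(1-r\mu_i)\right\}^{-n/2}
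\le\exp(C_\gamma n\theta^2)\le p
\]
for small $a$. Here we used that the terms linear in $\mu_i$ cancel after taking
logarithms, together with $\theta\le a$ and $n\theta^2\le a^2\log p$. By Markov's
inequality and a union bound over at most $p^2$ pairs, with probability at least
$1-1/p$ we have
\begin{equation}
\label{eq:flip}
q_\xi\le p^{\gamma/4}q_{\xi^e}\quad\text{for every weak pair }e .
\end{equation}

Fix a sample at which at least $t$ weak pairs are reported, and retain the first
$t$ in a fixed order. For each of them, guess $\xi_e=1$ if the estimated block
has a nonzero entry on its diagonal, and guess $\xi_e=-1$ otherwise. Distinct
wrong guesses yield distinct false edges. Let $\mathcal G$ consist of those
$\xi\in\Xi$ that satisfy \eqref{eq:flip} at this sample and make at most $f$ of
the guesses wrong.

For $\xi\in\mathcal G$, sum \eqref{eq:flip} over the correctly guessed pairs, of
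which there are at least $t-f$. Then sum over $\xi\in\mathcal G$. A given
$\xi'\in\Xi'$ appears on the right at most $f+1$ times, because the reversed pair
must be one of its at most $f+1$ wrongly guessed pairs. Hence
\[
(t-f)\sum_{\xi\in\mathcal G}q_\xi\le p^{\gamma/4}(f+1)\sum_{\xi'\in\Xi'}q_{\xi'} .
\]
Integrating over these samples and dividing by $(t-f)|\Xi|$ completes the proof.
\end{proof}

\subsection{Completion of the proof}

Fix $a=a(\gamma)$ for which both lemmas hold. Put
\[
f=\lfloor p^{1-\gamma}\sqrt\psi\rfloor,\qquad
t=f+\lceil p^{\gamma/2}(f+1)\rceil .
\]
The bound in Lemma~\ref{lem:hiding} is then at most $3p^{-\gamma/4}$. So there is
a fixed $\xi\in\Xi$ under which the event in that lemma has probability at most
$3p^{-\gamma/4}$. Take $R^*=R_\xi$. By \eqref{eq:delta} and $T\ge p/d$, we have
$\delta\ge a\sqrt{c_2\psi_*}$, which gives the asserted eigenvalue bound. It now
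suffices to show that $\Loss>b_2\psi_*$ whenever $\FP\le f$ and fewer than $t$
weak pairs are reported.

Let $\Phi$ be the $p\times N$ matrix whose $j$th column has entries $1/\sqrt2$ at
the two copies of $j$ and zeros elsewhere. Set $K=\Phi^\top\widehat R\Phi$. The
columns of $\Phi$ are orthonormal and $\Phi^\top R_\xi\Phi=\Sigma$. Therefore
\[
K\succcurlyeq0,\qquad \|K\|_{\max}\le2,\qquad
\|K-\Sigma\|_\Fro\le\|\widehat R-R^*\|_\Fro .
\]
Outside $E$, the matrix $K-A$ can be nonzero only at a reported weak pair or at a
position whose block contains a false edge. This includes the diagonal, since
$K_{jj}=1$ unless $\widehat R$ joins the two copies of $j$.

At most $t-1\le2p^{\gamma/2}f+p^{1/4}$ weak pairs are reported. Let $D$ contain
both positions of the first $\lceil p^{1/4}\rceil$ of them, or of all of them if
there are fewer. Outside $E\cup D$, the matrix $K-A$ has at most $6p^{\gamma/2}f$
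nonzero entries, each of modulus at most two. By
Lemma~\ref{lem:construction}(iii),
\[
0\le\langle K,P\rangle
\le-\frac{p\delta}{64}+\sqrt{55T}\,\|K-A\|_\Fro+12p^{\gamma/2}f .
\]
Since $\psi\le\psi_*\log^5p$ and $\delta\ge a\sqrt{c_2\psi_*}$, the last term is
at most $p\delta/128$ once $p\ge p_0(\gamma)$. Using \eqref{eq:delta}, we obtain
\[
\|K-A\|_\Fro^2\ge\frac{p^2\delta^2}{128^2\cdot55\,T}
\ge\frac{c_2a^2}{128^2\cdot55}\,pd\,\psi_* .
\]
Finally, there are at least $N\ge p/8$ weak pairs, and only $O(p^{1-\gamma/2})$
are reported. For large $p$, the matrix $K$ thus vanishes on at least half of
them, which gives $\|B\|_\Fro\le\sqrt2\,\|K-\Sigma\|_\Fro$. Hence
\[
\|K-A\|_\Fro\le\|K-\Sigma\|_\Fro+\|B\|_\Fro
\le(1+\sqrt2)\|\widehat R-R^*\|_\Fro .
\]
The last two displays show that $\Loss>b_2\psi_*$ for a sufficiently small
$b_2=b_2(\gamma)$. \qed

\section{Proof of Corollary \ref{cor:mes}}

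Let $\widehat\Omega$ be the estimator \eqref{eq:mes}, with diagonal
$\widehat\omega$. Its correlation matrix $\widehat R$ is valid and has the same
zeros. For large $p$, we have $\psi_*=\psi=1$. Let $\Omega^*=R^*$ be the matrices
supplied by Theorem~\ref{thm:lower} for this estimator.

Theorem 5.1 of \citet{molstad2024} assumes sub-Gaussian log abundances,
$d/p\to0$, $\log(p)/n\to0$, $\epsilon$ below the smallest eigenvalue of
$\Omega^*$, and $c$ sufficiently large. All of these hold here. As $\Omega^*$ has
at most $p^2$ nonzero entries, that theorem gives
\[
\|[\widehat\Omega-\Omega^*]^-\|_\Fro/\sqrt p+\|\widehat\omega-\one\|_2
=O_{\mathbb P}\bigl(\sqrt{p\log(p)/n}\bigr).
\]
Because $|\widehat R_{jk}|\le1$,
\[
|\widehat R_{jk}-\widehat\Omega_{jk}|
\le\bigl|1-\sqrt{\widehat\omega_j\widehat\omega_k}\bigr|
\le\max(|\widehat\omega_j-1|,|\widehat\omega_k-1|).
\]
Thus $\|\widehat R-R^*\|_\Fro\le\|[\widehat\Omega-\Omega^*]^-\|_\Fro
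+\sqrt{2p}\,\|\widehat\omega-\one\|_2$. It follows that
$\Loss(\widehat R)=O_{\mathbb P}\{p\log(p)/(nd)\}$, which tends to zero in
probability. Theorem~\ref{thm:lower} then forces
$\mathbb P(\FP\le p^{1-\gamma})\to0$. \qed

\begin{thebibliography}{99}

\bibitem[Aitchison(1982)]{aitchison1982}
Aitchison, J. (1982). The statistical analysis of compositional data.
\emph{J. R. Stat. Soc. B} 44, 139--177.

\bibitem[Bilu and Linial(2006)]{bilu2006}
Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral
gap. \emph{Combinatorica} 26, 495--519.

\bibitem[Cai and Zhou(2012)]{cai2012}
Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse
covariance matrix estimation. \emph{Ann. Statist.} 40, 2389--2420.

\bibitem[Cao et~al.(2019)]{cao2019}
Cao, Y., Lin, W. and Li, H. (2019). Large covariance estimation for compositional
data via composition-adjusted thresholding. \emph{J. Amer. Statist. Assoc.} 114,
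759--772.

\bibitem[Choi et~al.(2019)]{choi2019}
Choi, Y.-G., Lim, J., Roy, A. and Park, J. (2019). Fixed support
positive-definite modification of covariance matrix estimators via linear
shrinkage. \emph{J. Multivariate Anal.} 171, 234--249.

\bibitem[Damase and Pascoe(2026)]{damase2026}
Damase, S. S. and Pascoe, J. E. (2026). On positive definite thresholding of
correlation matrices. arXiv:2603.11040.

\bibitem[Grubbs(1948)]{grubbs1948}
Grubbs, F. E. (1948). On estimating precision of measuring instruments and
product variability. \emph{J. Amer. Statist. Assoc.} 43, 243--264.

\bibitem[Guillot and Rajaratnam(2012)]{guillot2012}
Guillot, D. and Rajaratnam, B. (2012). Retaining positive definiteness in
thresholded matrices. \emph{Linear Algebra Appl.} 436, 4143--4160.

\bibitem[Higham(2002)]{higham2002}
Higham, N. J. (2002). Computing the nearest correlation matrix: a problem from
finance. \emph{IMA J. Numer. Anal.} 22, 329--343.

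\bibitem[Higham and Strabi\'c(2016)]{higham2016}
Higham, N. J. and Strabi\'c, N. (2016). Anderson acceleration of the alternating
projections method for computing the nearest correlation matrix.
\emph{Numer. Algorithms} 72, 1021--1042.

\bibitem[Hoffman(1970)]{hoffman1970}
Hoffman, A. J. (1970). On eigenvalues and colorings of graphs. In \emph{Graph
Theory and its Applications}, 79--91. Academic Press.

\bibitem[Hoory et~al.(2006)]{hoory2006}
Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their
applications. \emph{Bull. Amer. Math. Soc.} 43, 439--561.

\bibitem[Khare(2021)]{khare2021}
Khare, A. (2021). Sharp nonzero lower bounds for the Schur product theorem.
\emph{Proc. Amer. Math. Soc.} 149, 5049--5063.

\bibitem[Kitaev et~al.(2002)]{kitaev2002}
Kitaev, A. Yu., Shen, A. H. and Vyalyi, M. N. (2002). \emph{Classical and Quantum
Computation}. American Mathematical Society.

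\bibitem[Liu et~al.(2014)]{liu2014}
Liu, H., Wang, L. and Zhao, T. (2014). Sparse covariance matrix estimation with
eigenvalue constraints. \emph{J. Comput. Graph. Statist.} 23, 439--459.

\bibitem[Molstad et~al.(2024)]{molstad2024}
Molstad, A. J., Ekvall, K. O. and Suder, P. M. (2024). Direct covariance matrix
estimation with compositional data. \emph{Electron. J. Stat.} 18.
arXiv:2212.09833.

\bibitem[Rothman(2012)]{rothman2012}
Rothman, A. J. (2012). Positive definite estimators of large covariance matrices.
\emph{Biometrika} 99, 733--740.

\bibitem[Rothman et~al.(2009)]{rothman2009}
Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large
covariance matrices. \emph{J. Amer. Statist. Assoc.} 104, 177--186.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Vershynin(2018)]{vershynin2018}
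Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Vyb\'iral(2020)]{vybiral2020}
Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications.
\emph{Adv. Math.} 368, 107140.

\bibitem[Xue et~al.(2012)]{xue2012}
Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized
estimation of large covariance matrices. \emph{J. Amer. Statist. Assoc.} 107,
1480--1491.

\end{thebibliography}

\end{document}
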